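# Nearest Neighbour Compliance Is Hard on Triangle-Free and Near-Regular Architectures with at Most $(n-n^\varepsilon)!$ Automorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** On many quantum devices, a two-qubit gate can be executed only while its qubits occupy adjacent locations. The nearest neighbour compliance problem (NNCP) asks for the fewest SWAP gates that make a gate sequence executable on a given connected coupling graph. De Meijer, Gijswijt and Sotirov proved that it is solvable in polynomial time on $n$-vertex graphs with $\Omega((n-b)!)$ automorphisms, for constant $b$. We show that this condition cannot be relaxed much on any triangle-free or near-regular architecture. We give one polynomial-time reduction that receives the coupling graph as input and encodes on it any 3-CNF formula whose length is at most a small power of $b$. It requires that the graph has at most $(n-b)!$ automorphisms, and that it is triangle-free or its degrees differ by at most a small power of $b$. Consequently, the NNCP is NP-complete on every efficiently constructible infinite family of bounded-degree graphs, and on every such family of non-complete regular graphs. Under a weak nonuniform form of the exponential time hypothesis, a class of triangle-free or regular graphs admits a quasi-polynomial algorithm if and only if its members have at least $(n-\operatorname{polylog} n)!$ automorphisms.

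## 1 Introduction

The couplers of a quantum processor form a graph, and a compiler must bring the two qubits of each gate to adjacent vertices of this graph. It does so by inserting SWAP gates. Since every additional gate adds noise, one wants to insert as few as possible. When the order of the gates is fixed and the initial placement is free, this task is called the nearest neighbour compliance problem (NNCP).

The NNCP is a shortest path problem over the $n!$ placements of the qubits. De Meijer, Gijswijt and Sotirov [7] used the automorphisms of the coupling graph $G$ to reduce the number of placements to $n!/|\mathrm{Aut}(G)|$. They obtained a polynomial-time algorithm when $|\mathrm{Aut}(G)|=\Omega((n-b)!)$ for a constant $b$, which covers stars and bicliques with one side of fixed size. They closed by proposing to study other highly symmetric architectures. It is natural to ask whether hypercubes, complete trees, Cayley graphs, or some less obvious family also admit efficient algorithms.

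The usual hardness proofs do not answer this question, because they build the coupling graph from the instance being reduced. This applies to the reductions from Hamiltonicity, subgraph isomorphism and token swapping [6, 8], and to their refinements for planar graphs of bounded degree [9]. Less is known when the architecture is prescribed. Ito et al. [4] proved NP-hardness on paths, and hardness on square grids follows from the tree embedding theorem of Bhatt and Cosmadakis [2]. Both arguments depend on the particular graph. Moreover, hardness does not obviously pass from a subgraph to the whole device, since the other locations offer shortcuts and storage.

### Main results and outline

Let $b(G)$ be the least integer $b\ge 0$ with $|\mathrm{Aut}(G)|\ge (n-b)!$. Symmetry reduction leaves at most $n^{b(G)}$ placements. Our main result, Theorem 5.1, is a converse that holds graph by graph. For an absolute constant $c$, any 3-CNF formula of length $s\ge2$ can be encoded in polynomial time as an NNCP instance on any given connected graph $G$ that meets one of the following conditions:

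1. $G$ is triangle-free and $b(G)\ge s^c$;
2. $b(G)\ge ((\Delta-\delta+1)s)^c$, where $\Delta$ and $\delta$ are the maximum and minimum degree;
3. $G$ has diameter at least $s^c$.

No closure property of a graph family is assumed. Triangle-free graphs include the stars, bicliques and cycles tested in [7]. The second condition covers all large graphs of bounded degree and all large non-complete vertex-transitive graphs. For triangle-free or regular graphs, the constant $b$ of [7] therefore cannot be replaced by $n^\varepsilon$ on any efficiently constructible infinite family, unless P = NP. We do not treat all connected graphs, and we do not decide polynomial solvability when $b(G)$ is unbounded but polylogarithmic.

The main difficulty is to bound the number of SWAPs from below in a graph about which little is known. We do this by placing each construction where it is extremal, for example at a vertex of fastest ball growth or along a shortest path with the most neighbours. Two ingredients come from earlier work. Repeating gates to enforce them simultaneously is used in [4]. Reducing from products of optional transpositions, under a budget that forces shortest routes, is the approach of Aichholzer et al. [1] to token swapping.

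Section 2 sets up the reductions. Sections 3 and 4 give five constructions, each for a different structural situation. Section 5 shows that one of them always applies, and Section 6 draws the consequences for families of architectures.

### Notation

The coupling graph $G=(V,E)$ is connected and has $n\ge2$ vertices, also called locations. We write $d(x,y)$ for distance, $N(x)$ and $N[x]$ for the open and closed neighbourhood, and $N_r[x]$ for the ball of radius $r$. We put $[k]=\{1,\dots,k\}$.

Two vertices are *twins* if they have the same open neighbourhood. Each set $N(x)$ is a union of twin classes. A vertex is *universal* if it has degree $n-1$. Let $\nu(G)$ be $n$ minus the largest size of a set consisting of pairwise twins or of universal vertices. Automorphisms permute such a set arbitrarily, so
$$b(G)\le \nu(G).$$

## 2 Nearest neighbour compliance problem

In this section we restate the NNCP in a form suited to reductions, and fix the problems from which we reduce.

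### 2.1 Runs and requests

Let $Q$ be a set of $n$ qubits. An *order* is a bijection $V\to Q$, and a SWAP exchanges the qubits on the ends of an edge. A *run* is a sequence of orders, each obtained from the previous one by a SWAP. Its *length* is the number of SWAPs.

A *request* is a set of pairs of qubits. An order *complies* with it if every pair stands on adjacent locations. A run *serves* requests $F_1,\dots,F_m$ if it complies with them at times $t_1\le\dots\le t_m$. We write $p\times S$ for the request that joins the qubit $p$ to each qubit of $S$.

**Definition 2.1 (NNCP).** A gate is a request consisting of one pair. For a gate sequence $C$, let $\mathrm{OPT}(G,C)$ be the least length of a run that serves $C$. The decision problem asks whether $\mathrm{OPT}(G,C)\le B$ for a given budget $B$.

Each gate needs fewer than $n$ SWAPs, so the problem is in NP. Following [7], one may identify orders that differ by an automorphism, that is, orders with the same adjacent pairs of qubits. The at most $n^{b(G)}$ classes can be listed by breadth-first search. A shortest path computation then solves the NNCP in time polynomial in $n^{b(G)+1}$ and $|C|$.

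**Lemma 2.2.** Given requests $F_1,\dots,F_m$ and a budget $B$ in unary, one can compute in polynomial time a gate sequence $C$ such that $\mathrm{OPT}(G,C)\le B$ if and only if a run of length at most $B$ serves the requests. One may also prescribe the initial order of that run.

*Proof.* Replace each $F_i$ by $B+1$ consecutive listings of its pairs. In a run of length at most $B$, one listing is served without an intervening SWAP, so some order complies with all of $F_i$. The converse is clear.

To prescribe an initial order $\tau$, prepend the request consisting of all pairs adjacent in $\tau$. An order that complies with it differs from $\tau$ by an automorphism, which we may apply to the whole run. ∎

### 2.2 Three source problems

Fix a 3-CNF formula $\varphi$ of length $s\ge2$. We say that $\varphi$ *can be encoded on $G$* if we can compute, in time polynomial in $n$ and $s$, requests, a unary budget and possibly an initial order that admit a run exactly when $\varphi$ is satisfiable.

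We first compute three instances of size polynomial in $s$, each equivalent to $\varphi$.

The *cover instance* is a graph $H$ on $[n_H]$ with $m_H\ge1$ edges and an integer $\kappa\in[n_H]$. It asks for a vertex cover of size $\kappa$, which is NP-complete [5].

The *path instance* is a gate sequence on a path with $n_P$ vertices, with a prescribed initial order and a budget $B_P$. Deciding whether the budget suffices is NP-hard [4, Theorem 1].

The third instance has $k$ registers, where register $i$ initially contains $i$. A *fork* is a triple $(i,j,l)$ of distinct registers. To *execute* it, we exchange the content of $j$ with that of $i$ or with that of $l$, as we choose. To execute it *loosely*, we permute the three contents arbitrarily.

**Lemma 2.3.** One can compute in polynomial time a number $k\ge6$, a sequence of forks and a target permutation $\pi$ of $[k]$ with the following properties. If $\varphi$ is satisfiable, some execution leaves $\pi(i)$ in register $i$ for all $i$. If some loose execution does so, then $\varphi$ is satisfiable.

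*Proof.* It is NP-hard to decide whether a given permutation $\pi_0$ is realized by a subsequence of a given sequence of transpositions; see [3] and [1, Appendix A]. Take such an instance equivalent to $\varphi$, and call its registers and contents old. The two forks
$$(u,v,d),\quad (v,d,e)\tag{1}$$
can be executed so as to give either $(u\,v)(d\,e)$ or the identity.

Replace the $t$th transposition $(u\,v)$ by (1), using new registers $d_t,e_t$. Then append, for each $t$, the two forks that allow $(d_t\,e_t)(d\,e)$, where $d,e$ are two further registers. The target is $\pi_0$ on the old registers and the identity on all $d_t,e_t$. It exchanges $d$ and $e$ exactly when $\pi_0$ is odd. A subsequence realizing $\pi_0$ gives an execution with this result.

In a loose execution, an old content left in $d_t$ or $e_t$ after the $t$th pair of forks never returns to an old register. If the target is reached, each such pair therefore acts on the old contents as $(u\,v)$ or as the identity. ∎

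## 3 Encoding forks

In this section we choose locations $x_1,\dots,x_k$, called *cells*, and assign a qubit $q_i$ to each register $i$. The register contains $j$ when $q_i$ stands on $x_j$. The initial order is prescribed.

Sections 3.1 and 3.2 use one more location $y$, adjacent to all cells. The qubits initially on $y$ and on the cells are *mobile*. An order is *standard* if all other qubits are on their initial locations.

Suppose that $h$ is on $y$ and that the qubits of the next fork are $a,g,a'$, in this order. A *turn* swaps $h$ with $a$ or $a'$, and then swaps the qubit on $y$ with $g$. If $h$ takes over the register of $g$, the two possible turns are the two executions of the fork. The resulting assignment of qubits to registers does not depend on the choice, so the reduction can track it.

### 3.1 Neighbourhoods in triangle-free graphs

Let $G$ be triangle-free, and take at least six cells in $N(y)$. For a mobile qubit $h$, let $S(h)$ join $h$ to all other mobile qubits.

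**Lemma 3.1.** A run serving $S(h),\{aa'\},S(g)$ has length at least two. If it has length two and starts in a standard order with $h$ on $y$, then it is a turn. Both turns serve these requests.

*Proof.* The middle request forms a triangle with each of the other two, which gives the lower bound. In a run of length two, each SWAP therefore moves exactly one of $a,a'$.

At most four qubits move, so some mobile qubit other than $g,h$ remains on its cell. At the end $g$ is adjacent to it. Since $N(y)$ is independent, $g$ has left $N(y)$. As $h$ ends adjacent to $g$, it has left $y$. Thus one SWAP moves $g$ and the other moves $h$.

Initially $g$ is adjacent to neither $a$ nor $a'$. The first SWAP must therefore exchange $h$ with one of them, and the second exchanges that qubit with $g$. The last statement is immediate. ∎

Put $\mu=k(2n_H+7)$, and consider the property
$$\text{every vertex has all but at most $\mu$ of its neighbours in one twin class.}\tag{2}$$

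**Proposition 3.2.** If $G$ is triangle-free and violates (2), then $\varphi$ can be encoded on $G$.

*Proof.* Let $y$ violate (2). Then $N(y)$ contains $k$ twin classes, or two twin classes of size at least $2n_H+7$.

*Case 1: there are $k$ classes.* Choose one cell in each. Issue the requests of Lemma 3.1 for all forks, with a budget of two per fork. A last request joins each $q_i$ to the qubits initially on $N(x_{\pi(i)})\setminus\{y\}$.

A run within the budget consists of turns. Suppose it leaves $q_i$ on $x_{\sigma(i)}$. The last request holds exactly when $N(x_{\pi(i)})\subseteq N(x_{\sigma(i)})$ for all $i$. Summing cardinalities shows that all these inclusions are then equalities, which means $\sigma=\pi$.

*Case 2: there are two large classes $T_1,T_2$.* Name them so that some vertex $x$ is adjacent to $T_1$ but not to $T_2$. The set $T=T_1\cup T_2$ is independent. Take $2\kappa$ cells in $T_1$ and $2(n_H-\kappa)+2$ cells in $T_2$. Let $W$ be the rest of $T$, which has at least five vertices in each class.

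Use two registers for each vertex of $H$, and two auxiliary registers whose cells lie in $T_2$. Take the transpositions of a sorting network on the $2n_H$ vertex registers, replace each by (1) with the auxiliary registers, and issue the corresponding requests. This allows every arrangement of the vertex registers. Afterwards, let $h$ be the qubit on $y$ and let $q_i,q_i'$ be the qubits of vertex $i$.

Let $Z$ be the set of vertices with a neighbour in $T$. For $z\in Z$, let $A_z$ join the qubit now on $z$ to the qubits on $N(z)\cap W$. For each edge $ij$ of $H$, issue
$$R=\{q_iq_i',\,q_jq_j'\}\cup\bigcup_{z\in Z\setminus\{x,y\}}A_z,\qquad P=S(h)\cup\bigcup_{z\in Z}A_z .$$
The budget is two per fork and four per edge.

Given a cover of size $\kappa$, put its qubits on $T_1$. For an edge $ij$ with $i$ in the cover, swap $q_i$ onto $x$ and $q_j$ onto $y$, and undo both SWAPs. This serves $R$ and $P$.

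Conversely, consider a run within the budget. Under $S(h)$, the qubits $q_i,q_i',q_j,q_j'$ are pairwise nonadjacent, so one SWAP moves at most one of them. At least two SWAPs are thus needed on each side of $R$. All our lower bounds are therefore attained, and the first phase consists of turns.

We follow one edge, starting in a standard order with $h$ on $y$. To reach $R$, a qubit of each pair must leave $T$. The two SWAPs take them to distinct vertices of $Z$, whose qubits land on cells and lose all adjacency to $W$. These vertices must be $x$ and $y$. The qubit now on $x$ is adjacent to its partner, so this pair was on $T_1$.

In the next two SWAPs, some qubit on $W\cap T_1$ and some qubit on $W\cap T_2$ stay put. To reach $P$, both $h$ and the qubit from $x$ must therefore leave $T$. A qubit of each pair must also move. Hence the former two are swapped onto $x$ and $y$. Since $x$ is not adjacent to $T_2$, the qubit $h$ goes to $y$, and the order is restored.

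It follows that the vertices with both qubits on $T_1$ cover $H$. There are at most $\kappa$ of them. ∎

### 3.2 Graphs with a sparse complement

**Proposition 3.3.** Let $K\ge2$. If the complement $\overline G$ has maximum degree at most $K$ and at least $(k+1)K^7$ non-isolated vertices, then $\varphi$ can be encoded on $G$.

*Proof.* Write $\overline N$ for neighbourhoods in $\overline G$. Let $x$ have the least positive degree $\bar\delta$ in $\overline G$, and take $y\in\overline N(x)$. Greedily select $k$ non-isolated vertices at $\overline G$-distance at least seven from $x$ and from each other. If a selected vertex is adjacent in $\overline G$ to a leaf, replace it by that leaf. The resulting cells are at $\overline G$-distance at least five from $x$ and from each other. Moreover, a cell adjacent to a leaf in $\overline G$ is itself a leaf.

For a nonempty set $S$ of mobile qubits, let $A(S)$ consist of the pairs that are adjacent in every standard order with a member of $S$ on $y$. Let $\rho$ be the qubit initially on $x$. Then $A(S)$ joins $\rho$ to all other qubits, except for $S$ and the $\bar\delta-1$ qubits from $\overline N(x)\setminus\{y\}$.

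If $S$ and $S'$ are disjoint, no order complies with both $A(S)$ and $A(S')$. Indeed, $\rho$ would have fewer than $\bar\delta$ non-neighbours and so stand on a universal vertex. But the requests force the qubits that start on universal vertices to occupy all of them.

Now start in a standard order with $h\notin S$ on $y$, and suppose that one SWAP achieves $A(S)$. It must make $h$ and $\rho$ adjacent, so it moves one of them.

If it moves $h$, the qubit arriving on $y$ belongs to $S$ or comes from $\overline N(x)\setminus\{y\}$. The second option leaves $h$ nonadjacent to $\rho$. So $h$ is swapped with a member of $S$.

Suppose instead that it moves $\rho$ to $x'$. The vertex $x'$ is not universal, so $\overline N(x')$ has at least $\bar\delta$ elements. Each of them lies in $\overline N(x)\setminus\{y\}$ or is a cell holding a member of $S$. At least one is such a cell $x_i$, and the distance conditions give $\overline N(x')=\{x_i\}$. Hence $x'$, $x_i$ and $x$ are leaves of $\overline G$. The request also joins $h$ to the qubits from $\overline N(y)$, which forces $\overline N(y)=\{x\}$. Thus $(x\,x')(y\,x_i)$ is an automorphism. Applying it to the rest of the run replaces our SWAP by the exchange of $h$ with the member of $S$ on $x_i$.

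For each fork, issue $A(\{h\}),A(\{a,a'\}),A(\{g\})$, with a budget of two. Both turns serve these requests. By the above, any run within the budget may be assumed to consist of turns. Finally, join each $q_i$ to the qubits from $\overline N(x_j)$ for all $j\ne\pi(i)$. This request holds exactly when the target is reached. ∎

### 3.3 Graphs with many twin classes

Here no vertex need be adjacent to many cells, so the qubits of a fork have to travel. We certify their travel distances by filling a ball.

Let $n_i(v)$ be the number of vertices at distance $i$ from $v$. Choose $z$ so that $(n_1(z),n_2(z),\dots)$ is lexicographically largest.

**Lemma 3.4.** Let a request be a rooted tree of height $j$ with $n_i(z)$ qubits at each depth $i\le j$. If an order complies with it and the root is on $z'$, then these qubits fill $N_j[z']$, and the distance of each from $z'$ equals its depth.

*Proof.* Assume the statement for depths below $i$. Then the first $i-1$ counts of $z'$ and $z$ agree, so $n_i(z')\le n_i(z)$. The $n_i(z)$ qubits of depth $i$ lie in $N_i[z']$, and $N_{i-1}[z']$ is already full. They therefore fill the locations at distance $i$. ∎

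**Proposition 3.5.** Let $K\ge2$. Suppose that every vertex has neighbours in at most $K$ twin classes, that $G$ has diameter at most $D$, and that there are at least $k(D+1)K^{15}$ twin classes. Then $\varphi$ can be encoded on $G$.

*Proof.* **The cells.** Choose one vertex from each twin class, including $z$. These vertices induce a distance-preserving subgraph of maximum degree at most $K$. Take a breadth-first tree of it, rooted at $z$. Some depth, say $r+2$, has at least $kK^{15}$ vertices. Some vertex of depth eight is an ancestor of at least $kK^7$ of them.

Descend from that vertex to the first vertex $v_h$ with at least two children, where $h\ge8$ is its depth. One child $v_{h+1}$ has at least $kK^6$ descendants at depth $r+2$. In particular, $r\ge h+5$. Let $w$ be another child, and let $z=v_0,\dots,v_{h+1}$ be the tree path.

Among these descendants choose $y_1,\dots,y_k$ at pairwise distance at least three. Their parents are the cells $x_1,\dots,x_k$, so $y_i$ is adjacent to $x_j$ exactly when $i=j$. Extend the tree to a breadth-first tree of $G$.

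**The requests.** The *frame* consists of the qubits initially in $N_r[z]$. Let $P$ be the request formed by their tree edges, and let $u_0,\dots,u_4$ be the qubits on $v_0,\dots,v_4$.

Consider a fork with qubits $a_1,a_2,a_3$. Move $a_1$ along the tree to $v_5$, then $a_2$ to $v_6$, and then $a_3$ to $v_7$. This takes
$$I=3(r+1)-18$$
SWAPs. For $8\le i\le h+1$, the vertex $v_i$ now holds the frame qubit from $v_{i-3}$. The rest of $N_{h+1}[z]$, apart from $v_5,v_6,v_7$, is unchanged. So the contents of this ball do not depend on the cells from which the $a_j$ came.

Let $R_1$ consist of the pairs now on the tree edges of this ball. Let $f$ and $e$ be the qubits now on $v_h$ and $w$, and put $R_2=\{a_1a_3,\,fe\}$.

We issue $P$, followed by $R_1,R_2,P$ for each fork. A last request joins each $q_i$ to the qubit from $y_{\pi(i)}$. The budget is $2I+1$ per fork.

To execute a fork, reach $R_1$ as above, swap $a_2$ with $a_1$ or $a_3$ to serve $R_2$, and apply the first $I$ SWAPs again, on the same edges in reverse sequence. Thus the budget suffices if $\varphi$ is satisfiable.

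For the converse we prove two claims. In both, an order complying with $P$ has $u_0$ on $z'$. The *level* $\ell$ is the distance from $z'$, and $\Psi=\ell(a_1)+\ell(a_2)+\ell(a_3)$. By Lemma 3.4, each $a_j$ has level at least $r+1$ in that order.

**Claim A.** A run from this order to one complying with $R_1$ has length at least $I$. If its length is at most $I+1$, it ends with $\ell(a_j)\le4+j$ for all $j$.

The request $R_1$ contains the path $u_0\cdots u_4a_1a_2a_3$. If $u_4$ ends on level at most four, the bounds on $\ell(a_j)$ follow. Then $\Psi$ falls by at least $I$, and each SWAP changes it by at most one.

Suppose instead that $u_4$ ends on level $\theta=4+t$ with $t\ge1$. Consider
$$\Phi=\sum_{j=1}^3\max\{\ell(a_j),\theta\}-\sum_{i=0}^4\min\{\ell(u_i),\theta\}.$$
A SWAP affects at most one of the two sums, and changes $\Phi$ by at most one. Initially $\Phi\ge3(r+1)-10$. At the end $\ell(a_j)\le\theta+j$ and $\ell(u_i)\ge i+t$, so $\Phi\le(18+3t)-(10+5t)$. The length is therefore at least $I+2t$. This proves Claim A.

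**Claim B.** Consider a run that starts in an order complying with $R_1$, with $u_0$ on $z''$, serves $R_2$, and ends in the order complying with $P$. Its length is at least $I+1$. If equality holds, only the frame and the $a_j$ move, and $N_r[z']=N_r[z'']$.

Assume that the length is at most $I+1$. By Claim A applied to the reversed run, initially $\ell(a_j)\le4+j$, so $\Psi$ rises by at least $I$. Call a SWAP *regular* if it raises $\Psi$. It then raises the level of some $a_j$ and lowers that of a qubit outside $\{a_1,a_2,a_3\}$. At most one SWAP is irregular, and it leaves $\Psi$ unchanged.

Initially $\Psi\ge17$, so every $a_j$ starts on level at least four and always remains on level at least three. Hence no regular SWAP touches $N_2[z']$. If $z''\ne z'$, the irregular SWAP is therefore on the edge $z''z'$. In that case the frame qubits of depth at most two fill $N_2[z']$ throughout. Initially they also fill $N_2[z'']$, by Lemma 3.4. These balls are thus equal, and $N_r[z']=N_r[z'']$ follows in either case.

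We next show that an irregular SWAP touches $N_{h+1}[z']$. Suppose not. Then $z''=z'$, and the qubits of $R_1$ initially fill this ball at their depths. Inside it, the levels of qubits other than the $a_j$ can only decrease. Thus the qubits with the same depth in $R_1$ and $P$, among them $e$, never move. This leaves just one location for other qubits on each of the levels $5,\dots,h+1$.

A regular SWAP does not exchange two of the $a_j$. Until $a_3$ reaches level $h$, we therefore have $\ell(a_1)<\ell(a_2)<\ell(a_3)$, and $a_1,a_3$ are nonadjacent. From then on $\ell(f)\le h-1$ and $\ell(e)=h+1$, so $f,e$ are nonadjacent. Hence $R_2$ is never served, a contradiction.

So there are exactly $I$ regular SWAPs and one irregular SWAP, which lies within $N_{h+2}[z']$. The $a_j$ end on level $r+1$ and never exceed it. Every other qubit that moves thus ends in $N_r[z']$, and so belongs to the frame. This proves Claim B.

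**Conclusion.** In a run within the budget, each fork takes exactly $I$ SWAPs from $P$ to $R_1$, and $I+1$ from there to $P$. In the first part every SWAP lowers $\Psi$, and $a_j$ descends from level $r+1$ to level $4+j$. So $u_0$ stays put, and only the frame and the $a_j$ move.

Together with Claim B, this shows inductively that the frame fills $N_r[z]$ after each fork, while $a_1,a_2,a_3$ are permuted among their cells and all remaining qubits are unmoved. The run is therefore a loose execution. The last request forces the target, and Lemma 2.3 shows that $\varphi$ is satisfiable. ∎

## 4 Encoding vertex covers

Both constructions in this section force two qubits $p,p'$ to change sides exactly once. During this change, $p$ must first meet the qubits of a vertex $i$ of $H$, and $p'$ must then meet those of a vertex $j$. This is possible only if $i$ or $j$ is on the side where $p$ starts. An extremal choice bounds the capacity of that side.

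### 4.1 Two large neighbourhoods

For an integer $D\ge1$, put
$$B_D=4D(n_H+m_H),\qquad \alpha=2B_D+2\mu+1,\qquad \lambda_D=\alpha(n_H+1)+4 .$$

**Proposition 4.1.** Suppose that $|N[x]\cup N[y]|>\Delta+1+\lambda_DD$ for two vertices at distance at most $D$. If $D=1$ or (2) holds, then $\varphi$ can be encoded on $G$.

*Proof.* Among ordered pairs at distance at most $D$, allowing $x=y$, maximize $|N[x]\cup N[y]|-\lambda_Dd(x,y)$. Subject to this, maximize $\deg x$. Put $d=d(x,y)$ and $U=|N[x]\cup N[y]|$. The hypothesis gives $d\ge1$, and maximality gives
$$|N[x']\cup N[y']|\le U-\lambda_D\quad\text{whenever } d(x',y')<d.\tag{3}$$

Fix a shortest path from $x$ to $y$, holding the qubits $p=u_0,u_1,\dots,u_d=p'$. By (3), both $N[x]\setminus N[y]$ and $N[y]\setminus N[x]$ have at least $\lambda_D$ elements. Reserve $\alpha\kappa$ locations in the first set and $\alpha(n_H-\kappa)$ in the second, all off the path. Divide the qubits on them into blocks $Q_1,\dots,Q_{n_H}$ of size $\alpha$.

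Let $X$ and $Y$ be the sets of qubits on the remaining off-path neighbours of $x$ and $y$. Then
$$|X|=\deg x-1-\alpha\kappa,\qquad |X\cup Y|=U-\alpha n_H-\min\{d+1,4\}.$$
Let $F(w_0,\dots,w_d)$ be the union of the path $w_0\cdots w_d$ with $w_0\times X$ and $w_d\times Y$. Put
$$F_0=F(u_0,\dots,u_d),\quad F_1=F(u_1,\dots,u_d,u_0),\quad F_2=F(u_d,u_1,\dots,u_{d-1},u_0).$$

The initial order is free. We issue $F_0$, followed by two phases.

1. For each vertex $i$, issue the union of $p\times Q_i$ with the path $u_1\cdots u_d$, then $F_1$, then $F_0$.
2. For each edge $ij$, issue $p\times Q_i$, then $p'\times Q_j$, then $F_2$, then $F_0$.

The budget is $2dn_H+2(2d-1)m_H\le B_D$.

Given a cover of size $\kappa$, place its blocks at $x$ and the others at $y$. In the first phase, move $p$ along the path and back. In the second, exchange $p$ and $p'$ using $2d-1$ SWAPs, and exchange them back. If $Q_i$ is at $x$, serve $p\times Q_i$ before the first exchange, and $p'\times Q_j$ before or after it as needed. Otherwise $Q_j$ is at $x$, and both requests are served after it.

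Conversely, take a run within the budget. Call a qubit *still* if it never moves. All but at most $2B_D$ qubits are still. Let $S_x$ be the set of locations adjacent to all still qubits of $X$. Let $S_y$ be the set of locations adjacent to all but at most $\mu$ still qubits of $Y$. For $x'\in S_x$ and $y'\in S_y$,
$$|N[x']\cup N[y']|\ge|X\cup Y|-2B_D-\mu>U-\lambda_D .$$
By (3), the two sets are at distance at least $d$. Let $\ell$ be the distance from $S_x$. Whenever $F(w_0,\dots,w_d)$ holds, we have $\ell(w_j)=j$, and the $w_j$ lie on a shortest path.

Passing from $F_0$ to $F_1$ thus takes at least $d$ SWAPs. With equality, every SWAP moves $p$, and each of $u_1,\dots,u_d$ moves once. So $p$ walks along the path.

For the passage from $F_0$ to $F_2$, define $\psi=\ell(p)-\ell(p')$ if this number is at most zero, and $\psi=\ell(p)-\ell(p')-1$ otherwise. A SWAP changes $\psi$ by at most one, even if it exchanges $p$ and $p'$. Since $\psi$ goes from $-d$ to $d-1$, at least $2d-1$ SWAPs are needed. The same statements hold for the reverse passages, so all these bounds are attained.

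During the first phase, the path therefore has fixed ends $x',y'$, and no qubit off the path moves. The qubits $u_1,\dots,u_d$ form a path only when $p$ is at an end. Hence each block lies entirely in $N(x')$ or entirely in $N(y')$. This gives $|N[x']\cup N[y']|\ge U$, and so $\deg x'\le\deg x$. Consequently, at most $\kappa$ blocks lie entirely in $N(x')$. Suppose that their indices miss both ends of an edge $ij$.

If $d=1$, every SWAP of the run exchanges $p$ and $p'$. The request $p\times Q_i$ can only be served after the exchange, and then $p'\times Q_j$ fails.

If $d>1$, then (2) holds. A location adjacent to all still qubits of $Q_i$, or of $Q_j$, has more than $2\mu$ common neighbours with $y'$. By (2), the two neighbourhoods share their large twin class, so the location lies in $S_y$. Thus $\ell(p)\ge d$ when $p\times Q_i$ is served, and $\ell(p')\ge d$ when $p'\times Q_j$ is served.

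Every SWAP of this passage raises $\psi$. So $\ell(p)$ increases monotonically from $0$ to $d$, and $\ell(p')$ decreases monotonically from $d$ to $0$. Both therefore equal $d$ at the first request. But no SWAP raises $\psi$ when $\ell(p)=\ell(p')$, a contradiction. ∎

### 4.2 Graphs of large diameter

Put
$$\beta=n_P+2B_P,\quad L=3n_H\beta,\quad W=n_H(4L+3),\quad B=W+8L^2m_H(W+1),$$
and let $\gamma=2B+1$ and $D_0=4L+2\gamma-1$. All these numbers are polynomial in $s$.

**Proposition 4.2.** If $G$ has diameter at least $D_0$, then $\varphi$ can be encoded on $G$.

*Proof.* Fix two vertices at distance $D_0$. Among the shortest paths $v_{1-\gamma},\dots,v_{4L+\gamma}$ between them, choose one maximizing
$$\bigl|N[v_{L+1}]\cup\dots\cup N[v_{2L+1}]\bigr|.\tag{4}$$
The sets $N[v_i]$ and $N[v_j]$ are disjoint when $|i-j|\ge3$. Hence dynamic programming over consecutive triples finds such a path in polynomial time.

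A vertex off the path is a *left cell* if it is adjacent to one of $v_{L+1},\dots,v_{2L+1}$. It is a *right cell* if it is adjacent to one of $v_{2L+4},\dots,v_{3L+1}$. No vertex is both, and each has at most three neighbours on the path.

*Case 1: one side has fewer than $n_H$ cells.* The corresponding segment has at least $3n_H\beta-2$ vertices, of which at most $3n_H-3$ have a neighbour off the path. So it contains $\beta$ consecutive vertices of degree two.

Prescribe the initial order of the path instance on the middle $n_P$ of them, and issue its gates with budget $B_P$. None of its qubits can leave these $\beta$ vertices within the budget. Deleting the other qubits from a run therefore gives a solution of the path instance that is no longer. The converse is immediate.

*Case 2: both sides have at least $n_H$ cells.* Prescribe an initial order with qubits $q_1,\dots,q_{n_H}$ on $\kappa$ left cells and $n_H-\kappa$ right cells. Let $t_i$ be the qubit on $v_i$, and put
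$$A=(t_1,\dots,t_{2L}),\quad A'=(t_{2L+1},\dots,t_{4L}),\quad p=t_{L+1},\quad p'=t_{3L+1}.$$

The request $F_0$ contains the path $t_{1-\gamma}\cdots t_{4L+\gamma}$. It also joins each qubit on a left cell, other than the $q_i$, to one initially adjacent qubit among $t_{L+1},\dots,t_{2L+1}$. The request $F_1$ is the path alone, with $A$ and $A'$ interchanged.

Issue $F_0$ and then $W+1$ rounds. A round consists of $\{pq_i\},\{p'q_j\},F_1,F_0$ for every edge $ij$ of $H$. The budget is $B$.

Suppose that $H$ has a cover of size $\kappa$. Two cells are at distance at most $2L+2$, so their qubits can be exchanged by at most $4L+3$ SWAPs. With $W$ SWAPs we place the cover on the left. Write $A=A_1pA_2$ and $A'=A_1'p'A_2'$. Interchange them using $4L^2$ SWAPs, in four stages:
$$
\begin{aligned}
A_1pA_2\,A_1'p'A_2'&\to A_1'A_1\,pA_2\,p'A_2'\to A_1'A_1\,pp'\,A_2A_2'\\
&\to A_1'A_1\,p'A_2'\,pA_2\to A_1'p'A_2'\,A_1pA_2 .
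\end{aligned}
$$
In these stages, $p$ passes all left cells, $p'$ passes all right cells, $p$ passes all right cells, and $p'$ passes all left cells. Both gates can thus be served if $q_i$ or $q_j$ is on the left. Another $4L^2$ SWAPs restore $F_0$.

Conversely, take a run within the budget. At most $2B<\gamma$ qubits move, so some $t_i$ with $i\le0$ and some $t_j$ with $j>4L$ never move. Whenever $F_0$ or $F_1$ holds, the requested path between these two qubits lies on a shortest path. It extends to a shortest path between our two fixed vertices. In particular, the qubit in position $i\in[4L]$ has level $i$, where $\ell(v)=d(v_{1-\gamma},v)+1-\gamma$.

Between $F_0$ and $F_1$, the quantity $\sum_{t\in A}\ell(t)-\sum_{t\in A'}\ell(t)$ changes by $8L^2$. Each passage therefore takes at least $4L^2$ SWAPs. Equality requires that every SWAP exchanges a qubit of $A$ with a qubit of $A'$ in the required direction. Since only $W$ SWAPs are spare, equality holds throughout some round.

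In that round only $A\cup A'$ moves, on a fixed induced path $v_1',\dots,v_{4L}'$. Both sequences keep their internal order. Hence $p$ and $p'$ cross on the edge $v'_{2L+1}v'_{2L+2}$. In a passage from $F_0$ to $F_1$, the segment $v'_{L+1},\dots,v'_{2L+1}$ holds $p$ before the crossing and $p'$ after it. So the $q_i$ adjacent to this segment form a cover.

The closed neighbourhood of the segment is no larger than (4). It holds $L+3$ path qubits and all qubits that $F_0$ attaches to the segment. This leaves room for at most $\kappa$ of the $q_i$. ∎

## 5 Hardness on a prescribed coupling graph

We now combine the five constructions. Since $b(G)\le\nu(G)$, the following theorem implies the statement in the introduction.

**Theorem 5.1.** There are a constant $c$ and a polynomial-time algorithm with the following property. The input is a 3-CNF formula $\varphi$ of length $s\ge2$ and a connected graph $G$ such that at least one of these conditions holds:

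- (i) $G$ is triangle-free and $\nu(G)\ge s^c$;
- (ii) $\nu(G)\ge((\Delta-\delta+1)s)^c$;
- (iii) $G$ has diameter at least $s^c$.

The output is a gate sequence $C$ and a budget $B$ such that $\mathrm{OPT}(G,C)\le B$ if and only if $\varphi$ is satisfiable.

*Proof.* Every threshold below is polynomial in $s$, or in $(\Delta-\delta+1)s$ in case (ii). We take $c$ large enough to exceed them all. Each case distinction can be made in polynomial time.

If the diameter is at least $D_0$, we use Proposition 4.2. This settles (iii), and we may assume that the diameter is less than $D=D_0$.

*Case (i).* By Proposition 3.2, we may assume (2). Every vertex then has neighbours in at most $K=\mu+1$ twin classes. By Proposition 3.5, we may also assume that there are fewer than $J=k(D+1)K^{15}$ twin classes.

Let $x$ have maximum degree, and let $T$ be the largest twin class in $N(x)$. At least $\nu(G)$ vertices lie outside $T$. So another class $T'$ satisfies
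$$|T'|\ge\nu(G)/J>\mu+\lambda_DD+1 .$$
By (2), it is disjoint from $N(x)$. If $y$ is adjacent to $T'$, then $|N[x]\cup N[y]|\ge\Delta+|T'|$, and Proposition 4.1 applies.

*Case (ii).* Put $K=\Delta-\delta+\lambda_1$. By Proposition 4.1 with distance bound one, we may assume that $|N[x]\cup N[y]|\le\Delta+1+\lambda_1$ for every edge $xy$. Hence
$$|N[y]\setminus N[x]|\le K\quad\text{for every edge }xy.\tag{5}$$

Suppose first that $\Delta<6K$. Twins have a common neighbour, so each twin class has fewer than $6K$ vertices. There are then at least $\nu(G)/(6K)$ classes, and Proposition 3.5 applies with $6K$ in place of $K$.

Now suppose that $\Delta\ge6K$, and let $x$ have maximum degree. By (5), $|N[v]\setminus N[x]|\le Kd(x,v)$ for all $v$. A vertex at distance three would give $\delta+1\le3K$, which is impossible because $\delta\ge\Delta-K$.

A vertex at distance two has at least $\delta+1-2K\ge\Delta/2$ neighbours in $N(x)$. At most $K\Delta$ edges leave $N[x]$, so there are at most $2K$ such vertices. Thus $n\le\Delta+1+2K$, and $\overline G$ has maximum degree at most $3K$. It has at least $\nu(G)$ non-isolated vertices, so Proposition 3.3 applies with $3K$ in place of $K$.

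In all cases, Lemma 2.2 converts the requests into gates. ∎

## 6 Special coupling graphs

In this section we pass from single graphs to families. A class of connected graphs is *constructible* if, given $t$, a member with at least $t$ vertices can be computed in time polynomial in $t$.

**Corollary 6.1.** Let $\varepsilon>0$. The NNCP is NP-complete on every constructible class of one of the following kinds:

1. non-complete regular graphs;
2. graphs of maximum degree $n^{o(1)}$;
3. graphs with $b(G)\ge n^\varepsilon$ that are triangle-free or satisfy $\Delta-\delta\le n^{o(1)}$;
4. graphs of diameter at least $n^\varepsilon$.

*Proof.* A twin class has at most $\Delta$ vertices. In a regular graph it is also disjoint from its $\Delta$ neighbours. A non-complete regular graph has no universal vertex, so $\nu(G)\ge n/2$. For large graphs of the second kind, $\nu(G)\ge n-\Delta$. In all four cases, a member whose order is a sufficiently large power of $s$ satisfies a condition of Theorem 5.1. ∎

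Table 1 lists some examples.

| Architecture | $\nu(G)$ | Complexity of the NNCP |
|---|---|---|
| Star, or biclique $K_{M,N}$ with $M$ fixed | at most $M$ | polynomial [7] |
| Two equal stars with adjacent centres | $n/2+1$ | NP-complete, by (i) |
| Star with every edge subdivided once | $n-1$ | NP-complete, by (i) |
| Heavy-hex lattice, complete binary tree | at least $n-3$ | NP-complete, by (i) or (ii) |
| Hypercubes, or any constructible class of non-complete vertex-transitive graphs | at least $n/2$ | NP-complete, by (ii) |

*Table 1: The polynomial cases of [7] and consequences of Theorem 5.1.*

Under a stronger assumption than P ≠ NP, we obtain a characterization that does not need constructibility.

**Corollary 6.2.** Assume that, for some $\varepsilon>0$ and all large $s$, Boolean circuits deciding the satisfiability of 3-CNF formulas of length $s$ have size at least $2^{s^\varepsilon}$. Fix an integer $R\ge1$, and let $\mathcal G$ be any class of connected graphs, each triangle-free or satisfying $\Delta-\delta<R$. Then the NNCP on $\mathcal G$ is solvable in quasi-polynomial time if and only if $b(G)\le(\log n)^{O(1)}$ on $\mathcal G$.

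*Proof.* Sufficiency follows from the symmetry reduction recalled in Section 2.1. For necessity, suppose that inputs of size $m$ can be solved in time $2^{O((\log m)^e)}$ with $e\ge1$, and take $a>ce/\varepsilon$.

If the bound on $b$ fails, then $\mathcal G$ contains arbitrarily large graphs with $b(G)\ge(\log n)^a$. For such a graph put $s=\lfloor b(G)^{1/c}/R\rfloor$. Fix $G$ as the input graph of the reduction in Theorem 5.1, and then apply the assumed algorithm. This gives circuits of size $2^{O((\log n)^e)}<2^{s^\varepsilon}$ for formulas of length $s$, a contradiction. ∎

## 7 Conclusions

We have shown how far the tractability condition of [7] can be relaxed on triangle-free and near-regular architectures. Symmetry reduction solves the NNCP with at most $n^{b(G)}$ placements per gate. Theorem 5.1 shows that the same graph supports satisfiability instances whose size is a fixed power of $b(G)$. In particular, unless P = NP, no constructible class of non-complete vertex-transitive architectures shares the polynomial solvability of the star.

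Two questions remain open. The first is whether Theorem 5.1(i) holds for all connected graphs. The graphs we do not cover contain triangles, have widely varying degrees and have small diameter. The second is whether some class with slowly growing but unbounded $b(G)$ admits a polynomial algorithm, which Corollary 6.2 does not exclude.
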